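# A computational blessing of dimension in latent class and nonlinear factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear Gaussian factor models with strong factors, high dimension allows the latent variables to be pre-estimated spectrally and the remaining parameters to be updated by conjugacy. We show that, for predictive accuracy, this strategy extends to non-Gaussian and nonlinear models whose latent variables need not be identifiable.

Suppose we observe $n$ independent vectors of $p$ categorical variables with $d$ levels. For every mixture of $k\le n$ product distributions, our estimator has Kullback–Leibler risk $O\{k(1+pd/n)\log^3(npd)\}$. It does not use $k$, and it runs in time polynomial in $n$, $p$ and $d$. No condition is placed on separation, class weights or response probabilities. When $p\ge n\ge kd$, the bound matches, up to logarithms, the minimax risk of an oracle who sees the class labels. Under the sparse noisy parity conjecture, no algorithm whose polynomial running time has a degree free of $k$ attains this rate when $n=p^{1+\epsilon}$.

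For fixed $d$, a refinement attains the exact minimax risk $\{1+o(1)\}kp(d-1)/(2n)$, provided $n$ and $p/n$ exceed a fixed power of $\log(npd)$ and of the inverse of the smallest class weight. For $p\ge n$, we also obtain the minimax rate, adaptively and up to logarithms, in nonlinear factor models with an arbitrary latent distribution on a cube and unknown measurement densities on $[0,1]$ whose square roots are Hölder of order at most one.

## 1 Introduction

Many models for multivariate data explain dependence through a latent variable $\eta$, given which the $p$ measurements are independent. Examples include factor models, item response models and latent class models. Bayesian versions are usually fitted by Markov chain Monte Carlo (MCMC), and their statistical guarantees concern a posterior that is not known to be efficiently computable (Dunson and Xing, 2009; Zhou et al., 2015).

Chattopadhyay, Zhang and Dunson (2024) showed that a large $p$ offers a way around MCMC. Their FABLE procedure estimates the factors by a singular value decomposition (SVD) and then performs $p$ conjugate updates in parallel. Their theory assumes linear Gaussian measurements, a fixed number of factors and pervasive loadings. They ask what the blessing of dimension does for non-Gaussian data, flexible latent distributions and nonlinear measurements, and they suggest that nonlinear measurements may call for a nonlinear first stage. Later work treats particular structures. Mauri and Dunson (2025) consider logistic factor models. Chakraborty and Dunson (2026) consider a nonparametric latent density observed through linear loadings and Gaussian noise.

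Without conditions on the signal, even the simplest non-Gaussian case is difficult. A latent class model is a mixture of $k$ product distributions. For binary data, the general algorithms of Feldman, O'Donnell and Servedio (2008) and Chen and Moitra (2019) have running times that grow as $p^{O(k^3)}$ and $p^{O(k^2)}$, respectively. Spectral clustering is fast, but its guarantees require separated classes (Vempala and Wang, 2004; Blum et al., 2009; Lyu, Chen and Gu, 2025).

Singular value thresholding needs no separation (Chatterjee, 2015; Xu, 2018), but it controls squared error. Predictive log-likelihood also depends on the relative accuracy of small probabilities, and different classes may have their small probabilities in different places. Clipping an estimate with squared error $kp/n$ at level $\theta$ gives a Kullback–Leibler (KL) bound of order $p\theta+kp/(n\theta)$. This is $p\sqrt{k/n}$ at best, whereas an oracle who knows the labels achieves $kp/n$.

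We show that the oracle rate is attainable in polynomial time, up to logarithms, for every latent class model once $p\ge n$. To our knowledge, this is the first such guarantee with no condition on the parameters and a running time free of $k$. We also show, under a standard complexity conjecture, that it is unattainable when $n=p^{1+\epsilon}$. An estimator with unlimited computing time attains this rate on both sides of the boundary. The blessing of dimension in this problem is therefore computational, and it begins at $p=n^{1+o(1)}$. The same analysis covers continuous latent variables with unknown nonlinear measurements. With a lower bound on the class weights, it leads to the exact minimax constant.

Our first stage replaces one global SVD by a sequence of local ones. It rescales the variables by their means in a neighborhood, computes principal components there, and uses them to shrink the neighborhood. Two new facts drive the analysis. First, restricting a latent class model to an arbitrary set of outcomes leaves an approximate factor model in the local scale, even though the restriction destroys conditional independence. Second, each round halves a bound on the squared Hellinger error, whether or not it separates any classes.

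Several ingredients are borrowed:

- The local scale is that of correspondence analysis (Greenacre, 1984).
- Repeatedly localizing around candidates is a theme of list-decodable estimation (Charikar, Steinhardt and Valiant, 2017).
- Learning a scale by gradual reduction appears in Kelner et al. (2024), for Gaussian regression.
- Our leverage correction is an optimal design argument in the style of Kiefer and Wolfowitz (1960) and Lewis (1978).
- The encoding of parities as mixtures is known (Mossel and Roch, 2006; Feldman, O'Donnell and Servedio, 2008).

Section 2 describes the method, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Proposed Methodology

### 2.1 Overview

Each observation consists of $p$ variables with values in $\{1,\ldots,d\}$, where $d\ge2$. We code it as an indicator vector $y\in\{0,1\}^J$ with $J=pd$, having one nonzero entry in each of $p$ blocks. Let $\mathcal Y$ be the set of such vectors. Coordinates are indexed by $a$.

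A *profile* is a vector $q\in[0,1]^J$ whose blocks are probability vectors. It defines a product distribution $Q_q$ on $\mathcal Y$. The data are $n\ge2$ independent draws from

$$P_0=\int Q_{f(\eta)}\,G(d\eta). \tag{1}$$

Here $G$ is an unknown distribution on an arbitrary measurable space $\mathcal Z$, and $f$ is an unknown measurable map from $\mathcal Z$ to profiles. If $\mathcal Z$ has $k$ points, (1) is a latent class model.

We pre-estimate the latent structure by a collection of overlapping sets $S\subset\mathcal Y$, which we call neighborhoods. Suppose that $N$ new observations fall in $S$ and have average $\bar y$. Independent uniform Dirichlet priors for the $p$ variables give the posterior mean

$$q_a=\frac{N\bar y_a+1}{N+d},\qquad 1\le a\le J. \tag{2}$$

If $\mathcal Q$ is the list of all profiles so obtained, our estimator is

$$\widehat Q=\frac1{|\mathcal Q|}\sum_{q\in\mathcal Q}Q_q. \tag{3}$$

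It can be evaluated and sampled exactly. Unhelpful profiles cost at most $\log|\mathcal Q|$ in KL risk, so we never have to decide which neighborhoods are the good ones.

### 2.2 Pre-estimating the Latent Neighborhoods

Let

$$L=\log(nJ),\qquad T=\lceil\log_2(2p)\rceil,\qquad m=\Big\lfloor\frac{n}{3T+1}\Big\rfloor,\qquad \lambda=C_0L\Big(1+\frac Jm\Big),$$

where $C_0$ is a sufficiently large universal constant. Divide the sample into $3T+1$ batches of size $m$. One batch supplies *seeds*, and each of $T$ rounds receives three of the others. If $m=0$, we return the uniform distribution. A positive vector used as a matrix denotes the corresponding diagonal matrix.

For each seed $y_*$, start from $S_0=\mathcal Y$. In round $t=0,\ldots,T-1$, put $\Phi_t=2p/2^t$ and $\theta_t=\Phi_t/J$, and carry out four steps.

**Step 1 (local scale).** Let $N$ be the number of observations from the first batch that lie in $S_t$. Let $\bar y$ be their average, with $\bar y=0$ if $N=0$. Add the profile (2) to $\mathcal Q$. Set

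$$D_a=\bar y_a+\theta_t,\qquad x=D^{-1/2}y,\qquad S_t^\circ=\{y\in S_t:\|x\|^2\le18J\}.$$

**Step 2 (local SVD).** Average $xx^\top1(y\in S_t^\circ)$ over the second batch. Let $V$ contain the orthonormal eigenvectors with eigenvalue above $2\lambda$, and let $\widehat k$ be their number.

**Step 3 (leverage correction).** For a vector $\vartheta\ge0$, write $D'=D+\vartheta$. Let $\Pi$ be the orthogonal projection onto the column space of $D'^{-1/2}D^{1/2}V$. Choose $\vartheta$ such that

$$\sum_a\vartheta_a=\Phi_t,\qquad \max_a\frac{\Pi_{aa}}{D'_a}\le\frac{2\widehat k}{\Phi_t}. \tag{4}$$

Lemma 9 constructs such a vector in polynomial time. Define the score map $A=\Pi D'^{-1/2}$.

**Step 4 (localization).** Let $\widetilde y$ be the observation in the third batch that minimizes $\|A(\widetilde y-y_*)\|$. With $\rho_t=\sqrt{\Phi_t}/100$, set

$$S_{t+1}=\{y\in S_t^\circ:\|A(y-\widetilde y)\|\le4\rho_t\}.$$

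Step 3 protects rare classes. Without it, the scores could depend heavily on a few coordinates that are common in one class but rare in its neighborhood. In Step 4, centering at $\widetilde y$ limits how strongly later rounds depend on the seed.

### 2.3 Bias Correction

The threshold $\lambda$ grows with $J/n$. The resulting neighborhoods are accurate enough for the rate, but their bias may affect the leading constant. To remove this bias, we first reduce the dimension to at most the sample size. The underlying gain from working with inner products when $p\gg n$ is familiar from clustering (Blum et al., 2009; Giraud and Verzelen, 2019).

Let $\Gamma=\min(n,p/n)^{1/40}$ and $n_0=\lfloor n/\Gamma\rfloor$, and suppose $\Gamma>5$. Run the procedure of Section 2.2 on $n_0$ observations. Reserve four further batches of size $n_0$, and call the remaining observations the main sample. For every pair $(S^\circ,D)$ that was produced, write $x=D^{-1/2}y$ and proceed as follows.

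1. Let $B$ project onto the span of the vectors $x$ from the first reserved batch for which $y\in S^\circ$.
2. For each $x_1$ from the second batch, let $S^{(1)}=\{y\in S^\circ:\|B(x-x_1)\|^2\le4\Gamma^3n_0\}$.
3. Put $z=B(x-x_1)1(y\in S^{(1)})$. Average $zz^\top$ over the third batch, and let $W$ contain the eigenvectors with eigenvalue above $2\Gamma^5$.
4. For each $x_2$ from the fourth batch, let $S^{(2)}=\{y\in S^{(1)}:\|W^\top B(x-x_2)\|^2\le4\Gamma^4\}$.

For each $S^{(2)}$, form a profile from the main-sample observations that lie in it, using the rule of Braess and Sauer (2004). This rule adds $1/2$ to a count of zero, $1$ to a count of one and $3/4$ to any larger count, and then normalizes. Let $\widehat Q_{\rm bc}$ be the uniform mixture over these profiles and those already in $\mathcal Q$.

### 2.4 Hyperparameter Choice

Neither estimator uses the number of classes, their weights or any description of $\mathcal Z$. The only unspecified quantity is the universal constant $C_0$. The basic procedure has $mT$ rounds in total, and the correction creates at most $mTn_0^2$ further sets. Both therefore take a number of arithmetic operations polynomial in $n$, $p$ and $d$, with the usual cubic cost assigned to an eigendecomposition.

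## 3 Theoretical Support

### 3.1 Setup and Assumptions

Model (1) is assumed throughout. The letter $C$ denotes universal constants unless stated otherwise. For profiles $f$ and $q$, write

$$\mathrm{KL}(f,q)=\mathrm{KL}(Q_f\|Q_q),\qquad H(f,q)=\sum_a(\sqrt{f_a}-\sqrt{q_a})^2.$$

For $S\subset\mathcal Y$, let $\mu(S)=E(y\mid y\in S)$ under $P_0$. When $S$ depends on the data, such quantities refer to an independent draw.

Fix any measurable partition $\mathcal Z_1,\ldots,\mathcal Z_k$ of $\mathcal Z$ with $k\le n$. It is used only in the analysis. Let $\pi_c=G(\mathcal Z_c)$, and ignore cells with $\pi_c=0$. Let $P_c$ be the law of $y$ given $\eta\in\mathcal Z_c$, and let $\mu_c$ be its mean. The *oscillation* of the partition is

$$\omega=J\max_{c,a}\ \sup_{\eta,\eta'\in\mathcal Z_c}\Big\{\sqrt{f_a(\eta)}-\sqrt{f_a(\eta')}\Big\}^2.$$

For a latent class model and its natural partition, $\omega=0$.

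The next two assumptions are each used in one theorem only.

**Assumption A** (for Theorem 5). The number $d$ is fixed and $n\to\infty$. The model has $k$ latent classes, each of weight at least $1/K$, and $\min(n,p/n)\ge\max(K,L)^{40}$.

**Assumption B** (for Theorem 6). For $I\subset\{1,\ldots,p\}$, let $P_I(u)=2^{-p}(1+\frac12\prod_{j\in I}u_j)$ on $\{-1,1\}^p$. For every $b$ there is an $s\geq 1$ with the following property. No randomized algorithm running in time $O(p^b)$ on independent samples can, for all large $p$, distinguish the uniform distribution from every $P_I$ with $|I|=s$, with both error probabilities at most $1/3$.

Assumption B is the usual conjecture on sparse parities with noise. The known algorithms take time $p^{\Omega(s)}$; see Valiant (2015).

Our first result says that the neighborhoods of a seed retain nearly all of its cell, while their means approach the mean of that cell. Let $\zeta=(nJ)^{-10}$ and

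$$\Phi_c^*=C_1\{L^2(k+\omega)+\lambda/\pi_c\},$$

where $C_1$ is a sufficiently large universal constant.

**Proposition 1.** *Let $m\geq 1$, and let the seed be drawn from $P_c$, independently of the $3T$ batches used in the rounds. With probability at least $1-CL\zeta$, the following statements hold in every round $t$ with $\Phi_t\ge\Phi_c^*$.*

*(a) $P_c(S_t^\circ)\ge1-(2t+1)\zeta$.*

*(b) $H\{\mu(S_t),\mu_c\}\le\Phi_t$.*

*(c) In Step 1, $N\ge m\pi_c/4$ and $\max_a\{\sqrt{\bar y_a}-\sqrt{\mu_a(S_t)}\}^2\le\theta_t/2$.*

A neighborhood may also contain many other cells. The proposition does not assert that labels are recovered, which is why it needs no separation.

### 3.2 Predictive Risk

**Theorem 2.** *For every model (1) and every partition into $k\le n$ cells, the following statements hold.*

*(a) With probability at least $1-C(nJ)^{-8}$, each cell $c$ has a profile $q\in\mathcal Q$ such that*

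$$\sup_{\eta\in\mathcal Z_c}\mathrm{KL}\{f(\eta),q\}\le CL^3\Big(\omega+k+\frac{1+pd/n}{\pi_c}\Big).$$

*(b) The estimator (3) satisfies*

$$E\,\mathrm{KL}(P_0\|\widehat Q)\le CL^3\Big(\omega+k+\frac{kpd}{n}\Big).$$

The term $pd/(n\pi_c)$ in part (a) is the cost of estimating a profile from the $n\pi_c$ members of its class. Since the estimator does not use the partition, part (b) may be minimized over all partitions. The next result shows that the term $kpd/n$ is needed even when the labels are observed.

**Theorem 3.** *Consider latent class models with $k$ classes of equal weight, and let $p>\lceil\log_2k\rceil$. For every $\alpha\ge1$,*

$$\inf_{\widetilde Q}\sup_{P_0}E\,\mathrm{KL}(P_0\|\widetilde Q)\ge\Big(1-\frac1{3\alpha}\Big)\frac{k(p-\lceil\log_2k\rceil)(d-1)}{2(n+\alpha kd)}.$$

*The infimum is over all estimators, including those that observe $\eta_1,\ldots,\eta_n$.*

Thus $\widehat Q$ is minimax over latent class models up to a factor $CL^3$ whenever $p\ge n\ge kd$.

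We next turn to continuous measurements. For $0<\beta\le1$ and an integer $r\ge1$, let $\mathcal H(\beta,r)$ consist of the densities $\int\prod_{j=1}^pg_j(u_j\mid\eta)\,G(d\eta)$ on $[0,1]^p$. Here $G$ is any distribution on $[0,1]^r$, and the conditional densities satisfy

$$\Big|\sqrt{g_j(u\mid\eta)}-\sqrt{g_j(u'\mid\eta')}\Big|\le\|(u,\eta)-(u',\eta')\|_\infty^\beta.$$

The $g_j$ may vanish, and they need not determine $\eta$.

For each $d=2,4,\ldots,2^{\lceil\log_2n\rceil}$, divide $[0,1]$ into $d$ equal bins and compute (3) from the binned data. Spread the resulting probabilities uniformly within bins. Let $\widehat Q_{\rm np}$ be the average of these densities.

**Theorem 4.** *There is a constant $C$ depending only on $\beta$ and $r$ such that, for $p\ge n\ge C$,*

$$\sup_{P_0\in\mathcal H(\beta,r)}E\,\mathrm{KL}(P_0\|\widehat Q_{\rm np})\le C\,p\,n^{-2\beta/(2\beta+r+1)}\log^3(np).$$

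*Every estimator, including one that observes the latent variables, has maximum risk at least $C^{-1}p\,n^{-2\beta/(2\beta+r+1)}$ over this class.*

The risk per variable is that of conditional density estimation with $r$ observed covariates. The estimator attains it, up to logarithms, without knowing the covariates, their dimension or the smoothness.

### 3.3 The Exact Minimax Risk

**Theorem 5.** *Under Assumption A,*

$$\sup_{P_0}E\,\mathrm{KL}(P_0\|\widehat Q_{\rm bc})=\{1+o(1)\}\frac{kp(d-1)}{2n},$$

*where the supremum is over all $k$-class models with weights at least $1/K$. The minimax risk over this class has the same asymptotic value, whether or not the labels are observed.*

The profiles remain unrestricted. They may coincide, differ in only a few coordinates, or contain zeros. For fixed $K$, the condition only asks $n$ and $p/n$ to exceed a power of $L$. We have not tried to reduce the exponent.

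### 3.4 The Computational Threshold

Let $d=2$. A progressive mixture over a grid of $k$-class models has risk $O\{kp\log(np)/n\}$ for every $p$ (Yang and Barron, 1999), but the grid is exponentially large. The next result shows that efficient estimation at this rate needs high dimension.

**Theorem 6.** *Suppose Assumption B holds. Fix $\epsilon>0$ and $b<\infty$, and let $d=2$ and $n=\lceil p^{1+\epsilon}\rceil$. There is a fixed $k$ for which no estimator has both of the following properties.*

*(i) It can be computed, and its probability mass function evaluated, in time $O\{(np)^b\}$.*

*(ii) Its maximum KL risk over $k$-class models tends to zero as $p\to\infty$.*

In this regime, $kp/n$ times any power of $\log n$ tends to zero. Theorems 2 and 6 therefore identify the threshold on the polynomial scale. Under Assumption B, with $p$ of order $n^\nu$, a single polynomial-time estimator attains the oracle rate for all $k$, up to logarithms, if and only if $\nu\ge1$.

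## 4 Discussion

For prediction in latent class models, the two-stage strategy behind FABLE needs neither Gaussian measurements nor recoverable latent variables. Local SVDs find all the structure that matters at the resolution set by the sample size. They can miss higher-order dependence such as a parity, but when $p\ge n$ the cost of doing so is no larger, up to logarithms, than the unavoidable estimation error.

The results have several limits. They concern predictive risk, and we do not claim frequentist coverage for the Dirichlet posteriors. They rely on conditional independence. Theorem 6 is conditional on Assumption B. The constants and the sample splitting were chosen for the proofs, and we have not studied numerical performance.

Three questions remain open here. The first is whether the exact constant is attainable without a lower bound on the class weights. The second is whether local linear fits can give the oracle rate for smoothness above one, or for grade-of-membership models, when probabilities may vanish. The third is how far the additive term $k$ in Theorem 2 can be reduced in polynomial time.

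# Supplementary Material

Section A proves Proposition 1. Sections B–F prove Theorems 2–6, in order. Section G contains Lemmas 7–11.

Besides the scalar Chernoff and Hoeffding bounds, we use two published results.

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le R$. Let $\sigma^2$ bound the norms of both $\sum EX_iX_i^\top$ and $\sum EX_i^\top X_i$. Then

$$\Pr\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).$$

**Multinomial risk** (Braess and Sauer, 2004). For fixed $d$, apply the rule in Section 2.3 to $N$ independent draws from a distribution on $d$ points. Its maximum expected KL loss is $\{1+o(1)\}(d-1)/(2N)$ as $N\to\infty$.

Throughout, $\delta=\omega/J$. Since $\mu_c$ is an average of $f$ over $\mathcal Z_c$,

$$\big|\sqrt{f_a(\eta)}-\sqrt{\mu_{ca}}\big|\le\sqrt\delta\qquad\text{for }\eta\in\mathcal Z_c. \tag{S1}$$

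## A Proof of Proposition 1

### A.1 Proof Strategy

We split the error of the new neighborhood mean into its component in the estimated subspace and a remainder. Step 4 controls the first part directly. The remainder is small because the discarded directions have small second moments and the new neighborhood has probability at least $\pi_c/2$. Lemma 10 converts the resulting weighted Euclidean bound into a contraction of $H$. The seed influences the procedure only through its choices of center, so a union bound over all such choices handles its reuse.

We may assume $\Phi_c^*\le2p$, since otherwise there is nothing to prove. In any round with $\Phi_t\ge\Phi_c^*$,

$$\theta_t\ge\max(\delta,1/J),\qquad m\pi_c\ge m\pi_c\theta_t\ge C_0C_1L. \tag{S2}$$

### A.2 Concentration of the Scores

Consider the tree of all executions obtained by making arbitrary choices of $\widetilde y$ from the third batch in each round. It has at most $Tm^T$ nodes and does not depend on the seed. At a node of level $t$, we drop the subscript $t$. Call the node *regular* if

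$$\Phi\ge\Phi_c^*,\qquad H\{\mu(S),\mu_c\}\le\Phi,\qquad \tfrac12\{\mu(S)+\theta\}\le D\le2\{\mu(S)+\theta\},\qquad \widehat k\le k+\omega. \tag{S3}$$

Fix a regular node, and put $h_a=\{\sqrt{\mu_a(S)}-\sqrt{\mu_{ca}}\}^2$. For $\eta\in\mathcal Z_c$, (S1) and (S2) give

$$f_a(\eta)\le3\{\mu_a(S)+h_a+\delta\}\le6D_a+3h_a. \tag{S4}$$

Since $D_a\ge\theta$, it follows that $\sum_af_a(\eta)/D_a\le9J$. The same bound holds for $\mu_c$. Given $\eta$, the quantity $\|x\|^2$ is a sum of $p$ independent variables in $[0,1/\theta]$ with total mean at most $9J$. Chernoff's bound yields

$$P_c(\|x\|^2>18J)\le e^{-3\Phi}\le\zeta. \tag{S5}$$

Let $A_a$ be the $a$th column of $A$. Then $\|A_a\|^2=\Pi_{aa}/D'_a$. By (4) and (S4),

$$\sum_af_a(\eta)\|A_a\|^2\le6\operatorname{tr}\Pi+3\Phi\cdot\frac{2\widehat k}{\Phi}=12\widehat k.$$

Given $\eta$, the vector $A\{y-f(\eta)\}$ is therefore a sum of $p$ independent centered vectors with total second moment at most $12\widehat k$. Each has norm at most $2(2\widehat k/\Phi)^{1/2}$. Matrix Bernstein shows that the norm of the sum exceeds $\rho/2$ with probability at most $(J+1)\exp[-\Phi/\{C(k+\omega)\}]$.

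Also, by (S1),

$$\|A\{f(\eta)-\mu_c\}\|^2\le2\delta\sum_a\frac{f_a(\eta)+\mu_{ca}}{D_a}\le36\omega\le\rho^2/4.$$

Since $T\log m\le CL^2$, taking $C_1$ large gives

$$P_c\{\|A(y-\mu_c)\|>\rho\}\le\zeta/(Tm^T). \tag{S6}$$

Condition on the batches and take a union bound over the tree. With probability at least $1-\zeta$,

$$\|A(y_*-\mu_c)\|\le\rho\quad\text{at every regular node.} \tag{S7}$$

### A.3 Induction over the Rounds

The induction hypothesis is that $P_c(S_t)\ge1-2t\zeta$ and $H\{\mu(S_t),\mu_c\}\le\Phi_t$. It holds at $t=0$, because $H\le2p$ for any two profiles.

Suppose it holds in a round with $\Phi_t\ge\Phi_c^*$. Condition on the seed and on the earlier batches, so that $S=S_t$ is fixed and $P_0(S)\ge\pi_c/2$. We describe one event for each of the three new batches. Their total conditional probability of failure is at most $C\zeta$.

*First batch.* By (S2) and Chernoff's bound, $N\ge m\pi_c/4$. Given $N$, each $N\bar y_a$ is binomial. The binary KL divergence between $u$ and $v$ is at least $(\sqrt u-\sqrt v)^2$, so

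$$\Pr\Big[\max_a\{\sqrt{\bar y_a}-\sqrt{\mu_a(S)}\}^2>\theta/2\ \Big|\ N\Big]\le2Je^{-N\theta/2}\le\zeta.$$

This proves (c), which implies the two bounds on $D$ in (S3).

*Second batch.* Let $M=E\{xx^\top1(y\in S^\circ)\}$. By Lemma 7, $M$ is dominated by a sum of three positive semidefinite matrices. One has rank at most $k$, one has trace at most $C\omega$, and one has norm at most $CL$. For $C_0$ large, $M$ thus has at most $k+\omega$ eigenvalues above $\lambda$. Lemma 8 gives

$$\widehat k\le k+\omega,\qquad v^\top Mv\le5\lambda\quad\text{for all unit }v\perp V. \tag{S8}$$

The current node is now regular, and (S5) proves (a).

*Third batch.* By (S6), each observation satisfies $\|A(y-\mu_c)\|\le\rho$ with probability at least $\pi_c/2$. By (S2), the batch contains such an observation.

Now work on these three events and on (S7). The chosen center is within $2\rho$ of the seed in score, so $\|A(\widetilde y-\mu_c)\|\le3\rho$. Hence $S'=S_{t+1}$ contains every $y\in S^\circ$ with $\|A(y-\mu_c)\|\le\rho$. By (S6), $P_c(S')\ge1-2(t+1)\zeta$.

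Let $u=\mu(S')-\mu_c$. Every point of $S'$ is within $7\rho$ of $\mu_c$ in score, so $\|Au\|\le7\rho$.

For the remainder, let $\mathcal E\subset\{y\in S^\circ\}$ be any event of probability at least $\pi_c/2$. Jensen's inequality and (S8) give

$$\|(I-VV^\top)E(x\mid\mathcal E)\|\le(10\lambda/\pi_c)^{1/2}. \tag{S9}$$

Apply this to the events $\{y\in S'\}$ and $\{y\in S',\ \eta\in\mathcal Z_c\}$. The mean of $y$ on the second event differs from $\mu_c$ by at most $2T\zeta$ in each coordinate. After multiplication by $D^{-1/2}$, this difference has norm at most $2T\zeta J\le1$.

Since $D'\ge D$,

$$\|(I-\Pi)D'^{-1/2}u\|=\min_w\|D'^{-1/2}(u-D^{1/2}Vw)\|\le\|(I-VV^\top)D^{-1/2}u\|\le2(10\lambda/\pi_c)^{1/2}+1.$$

For $C_1$ large, we conclude that

$$\chi^2:=\|D'^{-1/2}u\|^2\le49\rho^2+\{2(10\lambda/\pi_c)^{1/2}+1\}^2\le\Phi/100.$$

Finally, (S3) gives

$$D_a\le D'_a\le4\mu_{ca}+\varepsilon_a,\qquad \varepsilon_a=4h_a+2\theta+\vartheta_a,\qquad\sum_a\varepsilon_a\le7\Phi. \tag{S10}$$

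By Lemma 10, $H\{\mu(S'),\mu_c\}\le(0.08+\sqrt{0.14})\Phi<\Phi/2$. This completes the induction. Summing the failure probabilities over $T\le CL$ rounds proves the proposition. ∎

## B Proof of Theorem 2

If $m=0$, then $n\le CL$, and both claims follow from the bound $p\log d$ for the uniform profile. Assume $m\ge1$, so that $m\ge n/(CL)$. Every profile in $\mathcal Q$ has entries at least $1/(n+d)$. Its KL loss from any profile is therefore at most $CpL$.

### B.1 Proof of part (a)

If $\Phi_c^*>2p$, every profile in $\mathcal Q$ has loss at most $CL\Phi_c^*$.

Otherwise, (S2) shows that the seed batch contains a member of cell $c$ with probability at least $1-\zeta$. Apply Proposition 1 to the first such seed. Because $\Phi_{T-1}\le2<\Phi_c^*$, there is a round with $\Phi_c^*\le\Phi_t<2\Phi_c^*$.

In that round, the profile (2) is a mixture of $\bar y$ and the uniform profile, with weight $d/(N+d)$ on the latter. Convexity gives

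$$H(\bar y,q)\le 2J/N\le8J/(m\pi_c)\le\Phi_t.$$

We also have $H\{\bar y,\mu(S_t)\}\le\Phi_t/2$, $H\{\mu(S_t),\mu_c\}\le\Phi_t$, and $H\{\mu_c,f(\eta)\}\le\omega$ for $\eta\in\mathcal Z_c$. Since $\sqrt H$ is a metric, $H\{f(\eta),q\}\le C\Phi_c^*$. Lemma 11 now gives

$$\sup_{\eta\in\mathcal Z_c}\mathrm{KL}\{f(\eta),q\}\le CL\Phi_c^*. \tag{S11}$$

Part (a) follows from $\lambda\le CL^2(1+J/n)$ and a union bound over the $k\le n$ cells.

### B.2 Proof of part (b)

By convexity, and because $\widehat Q\ge Q_q/|\mathcal Q|$ for each $q\in\mathcal Q$,

$$\mathrm{KL}(P_0\|\widehat Q)\le\log|\mathcal Q|+\int\min_{q\in\mathcal Q}\mathrm{KL}\{f(\eta),q\}\,G(d\eta). \tag{S12}$$

Multiply the bound in part (a) by $\pi_c$ and sum over $c$. The exceptional event contributes at most $CpL(nJ)^{-8}$, and $\log|\mathcal Q|\le L$. ∎

## C Proof of Theorem 3

Let $\lceil\log_2k\rceil$ of the variables encode the class label deterministically. For each class and each remaining variable, draw the probability vector independently from the $\mathrm{Dirichlet}(\alpha,\ldots,\alpha)$ distribution.

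By the chain rule, the KL loss is at least the average loss for the remaining variables given the label. Its posterior expectation is minimized by the posterior predictive distribution. That distribution is a product over variables, since the posterior is.

Consider one variable and a class with $N_c$ observations. Its probability vector $w$ has a $\mathrm{Dirichlet}(\alpha_1,\ldots,\alpha_d)$ posterior, where $\alpha_l\ge\alpha$ and $\alpha_+=\sum_l\alpha_l=N_c+\alpha d$. Let $\psi$ be the digamma function, and put $g(x)=\psi(x+1)-\log x$. Then $1/(2x)-1/(12x^2)\le g(x)\le1/(2x)$. The posterior expected loss is

$$E\sum_lw_l\log\frac{w_l}{\alpha_l/\alpha_+}=\sum_l\frac{\alpha_l}{\alpha_+}g(\alpha_l)-g(\alpha_+)\ge\frac1{\alpha_+}\Big(\frac{d-1}2-\frac d{12\alpha}\Big)\ge\frac{d-1}{2\alpha_+}\Big(1-\frac1{3\alpha}\Big).$$

Jensen's inequality gives $E(1/\alpha_+)\ge k/(n+\alpha kd)$. Sum over the remaining variables, and bound the maximum risk below by the Bayes risk. ∎

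## D Proof of Theorem 4

Constants in this section may depend on $\beta$ and $r$.

### D.1 Upper Bound

Take a dyadic $d$ of order $n^{1/(2\beta+r+1)}$. Partition $[0,1]^r$ into $k=d^r$ equal cubes, so that $k\le n$ for large $n$. The square root of a bin probability is the $L^2$ norm of $\sqrt{g_j(\cdot\mid\eta)}$ on that bin. Within a cube it varies by at most $d^{-\beta-1/2}$. Hence $\omega\le pd^{-2\beta}$.

We next bound the loss due to binning. Let $g=g_j(\cdot\mid\eta)$, and let $\bar g$ be its average on a bin. On that bin, $\sqrt g$ lies in an interval $[v,v+\epsilon]$ with $v\geq 0$ and $\epsilon=d^{-\beta}$.

- If $v\ge\epsilon$, the bin average of $g\log(g/\bar g)$ is at most that of $(g-\bar g)^2/\bar g$, which is at most $9\epsilon^2$.
- If $v<\epsilon$, it is at most $\bar g\log(4\epsilon^2/\bar g)\le4\epsilon^2$.

By joint convexity, the KL divergence from $P_0$ to its binned version is at most $9pd^{-2\beta}$. The chain rule and Theorem 2 give

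$$E\,\mathrm{KL}(P_0\|\widehat Q_{\rm np})\le\log\lceil\log_2n\rceil+C\log^3(np)\big(pd^{-2\beta}+d^r+pd^{r+1}/n\big).$$

Since $p\ge n$, the term $d^r$ is at most $pd^{r+1}/n$. The upper bound follows.

### D.2 Lower Bound

Let $d=\lceil n^{1/(2\beta+r+1)}\rceil$, and let $G$ be uniform on the centers $\eta_c$ of the $k=d^r$ cubes. Put $\kappa(v)=(1-2\|v\|_\infty)_+$ and $\varphi(u)=\sin(2\pi u)1_{[0,1]}(u)$. For independent uniform signs $\sigma_{jcl}$, define

$$g_j(u\mid\eta)=1+\epsilon\sum_{c=1}^k\sum_{l=1}^d\sigma_{jcl}\,\kappa\{d(\eta-\eta_c)\}\,\varphi(du-l+1),\qquad\epsilon=c_0d^{-\beta}.$$

These densities have oscillation at most $2\epsilon$ and Lipschitz constant at most $C\epsilon d$. For small $c_0$, they lie in $[1/2,3/2]$ and satisfy the Hölder condition.

Write $P_\eta$ for the law of an observation given $\eta$. For every $Q$,

$$\mathrm{KL}(P_0\|Q)=\int\mathrm{KL}(P_\eta\|Q)\,dG-\int\mathrm{KL}(P_\eta\|P_0)\,dG\ge\int\mathrm{KL}(P_\eta\|Q)\,dG-\log k.$$

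As in Section C, the posterior expectation of $\mathrm{KL}(P_\eta\|Q)$ is minimized by the product of the posterior mean densities. For densities in $[1/2,3/2]$, KL divergence is at least a constant times squared $L^2$ distance. The Bayes risk is therefore at least

$$\frac{\epsilon^2}{Ckd}\sum_{j,c,l}E\operatorname{Var}(\sigma_{jcl}\mid\text{data and latent variables})-\log k.$$

Flipping one sign changes the joint law of the data and latent variables by at most $Cn\epsilon^2/(kd)\le Cc_0^2$ in KL divergence. For small $c_0$, the total variation distance is thus at most $1/2$. Each expected variance is then at least $1/2$, even if the other signs are revealed. The Bayes risk is at least $p\epsilon^2/C-\log k$. The second term is negligible because $p\ge n$. ∎

## E Proof of Theorem 5

### E.1 Proof Strategy

Proposition 1 provides a neighborhood whose bias is within a power of $\Gamma$ of $J/n$. The correction makes the bias small after projection by $B$. The range of $B$ contains the sample mean of every class that is not rare in the neighborhood, and this forces the unprojected bias to be small too. The conjugate step then contributes the leading term.

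The lower bound follows from Theorem 3 with $\alpha=\sqrt{n/k}$.

For the upper bound, fix a class $c$ and put $s=\sqrt{J/n}$. Assumption A gives

$$k\le K\le\Gamma,\qquad L\le\Gamma,\qquad \min(s,\sqrt n)\ge\Gamma^{20},\qquad\Gamma\to\infty.$$

All estimates below are uniform over the class of models.

### E.2 The Initial Neighborhood

For the pilot sample of size $n_0$, we have $\Phi_c^*\le C\Gamma^4s^2\le2p$. Apply Proposition 1 as in Section B.1. Its exceptional event contributes $o(1)$ to the risk, and we work off that event.

We obtain a round with $\Phi\le C\Gamma^4s^2$ and $P_c(S^\circ)\ge1-CL(n_0J)^{-10}$, at which (S3) and (S10) hold. By (S11), $\mathcal Q$ already contains a profile with

$$\mathrm{KL}(\mu_c,q)\le C\Gamma^5s^2. \tag{S13}$$

Any further exceptional event of probability $O(\Gamma^{-6})$ therefore costs only $o(s^2)$.

Condition on the pilot sample. For each class $l$, let

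$$w_l=\Pr(y\in S^\circ,\eta=l),\qquad \nu_l=E(x\mid y\in S^\circ,\eta=l),$$

omitting classes with $w_l=0$. Put $e=x-\nu_\eta$. Restricting to a subset and recentering at conditional means can only decrease a second-moment matrix. Lemma 7 with $\omega=0$ thus gives

$$E\{ee^\top1(y\in S^\circ)\}\preceq C\Gamma I. \tag{S14}$$

### E.3 The Projected Bias

The projection $B$ has rank at most $n_0$. By (S14),

$$E(\|Be\|^2\mid y\in S^\circ,\eta=c)\le C\Gamma^2n_0.$$

Thus $\|Be\|^2\le\Gamma^3n_0$ with conditional probability at least $1-C/\Gamma$. Except with probability $e^{-n_0/(CK)}$, the second batch contains an $x_1$ with $\|B(x_1-\nu_c)\|^2\le\Gamma^3n_0$. For this choice, $P_c(S^{(1)})\ge1-C/\Gamma$.

By (S14), $Ezz^\top$ is dominated by a matrix of rank at most $k$ plus $C\Gamma I$. Also, $\|z\|^2\le4\Gamma^3n_0$. Apply Lemma 8 with $\Gamma^5$ in place of $\lambda$. It shows that $W$ has at most $k$ columns, and that $E(v^\top z)^2\le5\Gamma^5$ for all unit $v\perp W$.

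Next,

$$E(\|W^\top Be\|^2\mid y\in S^\circ,\eta=c)\le C\Gamma^3.$$

The argument used for $x_1$ provides an $x_2$ in the fourth batch for which $P_c(S^{(2)})\ge1-C/\Gamma$. Define

$$u=E(x\mid y\in S^{(2)})-E(x\mid y\in S^{(2)},\eta=c).$$

The definition of $S^{(2)}$ gives $\|W^\top Bu\|\le4\Gamma^2$. The argument for (S9) bounds the rest of $Bu$ by $2(10K\Gamma^5)^{1/2}$. Hence

$$\|Bu\|\le C\Gamma^3. \tag{S15}$$

### E.4 The Unprojected Bias

Let $\alpha_l=\Pr(\eta=l\mid y\in S^{(2)})-1(l=c)$. Then $|\alpha_l|\le2Kw_l$. By (S14) and Jensen's inequality,

$$\Big\|u-\sum_l\alpha_l\nu_l\Big\|\le C\Gamma.$$

Call a class *common* if $w_l\ge\Gamma^2/n_0$, and put $u_0=\sum_{l\text{ common}}\alpha_l\nu_l$. Since $\|\nu_l\|^2\le18J$, the other classes contribute at most $C\Gamma^5s/\sqrt n$ in norm. Together with (S15), this gives

$$\|u-u_0\|+\|Bu_0\|\le\tau,\qquad \tau=C\Gamma^{-15}s\geq 2\Gamma. \tag{S16}$$

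Let $N_l$ count the observations of class $l$ in the first reserved batch that lie in $S^\circ$. Let $\widehat\nu_l$ be the average of their vectors $x$. Except with probability $ke^{-\Gamma^2/8}$, every common class has $N_l\ge n_0w_l/2$.

Let $\Pi_0$ project onto the span of the $\nu_l$. Given such counts, the bound $\|x\|^2\le18J$ and (S14) imply

$$E\|\widehat\nu_l-\nu_l\|^2\le\frac{36J}{n_0w_l},\qquad E\|\Pi_0(\widehat\nu_l-\nu_l)\|^2\le\frac{Ck\Gamma}{n_0w_l^2}.$$

By Markov's inequality, with probability $1-O(\Gamma^{-6})$,

$$\sum_{l\text{ common}}w_l\|\widehat\nu_l-\nu_l\|\le\Gamma^7s,\qquad\sum_{l\text{ common}}w_l\|\Pi_0(\widehat\nu_l-\nu_l)\|\le1.$$

This event does not involve the coefficients $\alpha_l$, so their dependence on $B$ causes no difficulty.

The vector $\widehat u=\sum_{l\text{ common}}\alpha_l\widehat\nu_l$ lies in the range of $B$. It satisfies $\|\widehat u-u_0\|\le2\Gamma^8s$ and $\|\Pi_0(\widehat u-u_0)\|\le2\Gamma$. By (S16),

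$$\|u_0\|^2=\langle\widehat u,Bu_0\rangle-\langle\Pi_0(\widehat u-u_0),u_0\rangle\le2\tau\|u_0\|+2\tau\Gamma^8s.$$

It follows that $\|u_0\|^2\le C\Gamma^{-7}s^2$, and the same bound holds for $\|u\|^2$.

By (S14), $\|E(x\mid y\in S^{(2)},\eta=c)-\nu_c\|\le C\Gamma$. As in Section A.3, $\|\nu_c-D^{-1/2}\mu_c\|\le1$. Therefore

$$\|D^{-1/2}\{\mu(S^{(2)})-\mu_c\}\|^2\le C\Gamma^{-7}s^2.$$

Lemma 10 and (S10), with $\Phi\le C\Gamma^4s^2$, now yield

$$L\cdot H\{\mu(S^{(2)}),\mu_c\}\le C\Gamma^{-1/2}s^2=o(p/n). \tag{S17}$$

### E.5 The Conjugate Step

The main sample is independent of $S^{(2)}$. The number $N$ of its observations in $S^{(2)}$ is binomial, with mean at least $\{1-o(1)\}n\pi_c\to\infty$. Given $N$, the counts for each variable are multinomial, with probabilities given by the corresponding block of $\mu(S^{(2)})$.

Let $q$ be the resulting profile. The Braess–Sauer bound and Chernoff's bound for $N$ give

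$$E\,\mathrm{KL}\{\mu(S^{(2)}),q\}\le\{1+o(1)\}\frac{p(d-1)}{2n\pi_c}.$$

By Lemma 11, Minkowski's inequality and (S17), the same bound holds for $E\,\mathrm{KL}(\mu_c,q)$. On the exceptional events we use (S13).

Multiply by $\pi_c$, sum over $c$, and apply (S12) to the enlarged list. The logarithm of its size is $O(L)=o(p/n)$. This proves the upper bound. ∎

## F Proof of Theorem 6

Let $U$ be the uniform distribution on $\{-1,1\}^p$. The distribution $P_I$ is an equal mixture of $U$ and the uniform distribution on $\{u:\prod_{j\in I}u_j=1\}$. If $|I|=s$, the latter is a mixture of $2^{s-1}$ product distributions, one for each admissible value of $u_I$. Hence $U$ and all such $P_I$ are latent class models with $k=2^{s-1}+1$.

Suppose an estimator $\widetilde Q$ has properties (i) and (ii) for this $k$. Compute it from the data, generate an independent $u\sim U$, and reject uniformity if $|2^p\widetilde Q(u)-1|>1/4$.

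Under $U$, the rejection probability is at most $4E\|\widetilde Q-U\|_1$. Under $P_I$, we have $|2^pP_I(u)-1|=1/2$ for every $u$, so the acceptance probability is at most $4E\|\widetilde Q-P_I\|_1$. Both tend to zero, uniformly in $I$, by Pinsker's inequality.

The test runs in time $O(p^{b'})$ with $b'=(2+\epsilon)\max(b,1)$, which does not depend on $s$. Choosing $s$ as in Assumption B for the exponent $b'$ gives a contradiction. ∎

## G Related Lemmas

The first lemma shows that an arbitrary selection of outcomes preserves approximate factor structure in the local scale. Let $c(\eta)$ denote the cell containing $\eta$, and write $1_S=1(y\in S)$.

**Lemma 7.** *Let $k\le n$, $P_0(S)>0$, $\theta\ge\max(\delta,1/J)$ and $D\ge\{\mu(S)+\theta\}/2$. There are vectors $b_1,\ldots,b_k$ and a decomposition $D^{-1/2}y=b_{c(\eta)}+g+e$ such that*

$$E(\|g\|^21_S)\le C\omega,\qquad E(ee^\top1_S)\preceq CL\,I.$$

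*Proof.* Let $\mathcal E_c=\{y\in S,\ \eta\in\mathcal Z_c\}$ and $w_c=\Pr(\mathcal E_c)$. On cells with $w_c<\zeta$, take $b_c=g=0$. Since $\|D^{-1/2}y\|^2\le2J^2$, these cells contribute at most $2k\zeta J^2\le1$ to the norm of $E(ee^\top1_S)$.

For each other cell, let

$$\bar y_c=E(y\mid\mathcal E_c),\qquad R_c=\{a:\mu_{ca}>16(\bar y_{ca}+\theta)\}.$$

The set $R_c$ contains the coordinates that the selection strongly suppresses. We first show that their total mass $\sigma_c=\sum_{a\in R_c}\mu_{ca}$ is small.

By (S1), $\mu_{ca}/2\le f_a(\eta)\le2\mu_{ca}$ for $a\in R_c$ and $\eta\in\mathcal Z_c$. Given such an $\eta$, the count $Z=\sum_{a\in R_c}y_a$ is a sum of independent Bernoulli variables with mean in $[\sigma_c/2,2\sigma_c]$. Hence

$$\Pr(Z\le\sigma_c/8\mid\eta)\le e^{-\sigma_c/16}.$$

On the other hand, $E(Z\mid\mathcal E_c)\le\sigma_c/16$, so $\Pr(Z\le\sigma_c/8\mid\mathcal E_c)\ge1/2$. It follows that $w_c\le2e^{-\sigma_c/16}$, and thus $\sigma_c\le CL$. Chernoff's bound then gives

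$$\Pr(Z>CL\mid\eta)\le\zeta\qquad\text{for }\eta\in\mathcal Z_c. \tag{S18}$$

For $a\notin R_c$, (S1) gives

$$f_a(\eta)+\mu_{ca}\le C(\bar y_{ca}+\theta). \tag{S19}$$

For every $a$, we also have

$$\sum_cw_c(\bar y_{ca}+\theta)\le\mu_a(S)+\theta\le2D_a. \tag{S20}$$

Let $O_c$ be the diagonal projection onto the coordinates outside $R_c$. On cell $c$, define

$$b_c=D^{-1/2}O_c\mu_c,\qquad g=D^{-1/2}O_c\{f(\eta)-\mu_c\},\qquad e=D^{-1/2}\big[(I-O_c)y+O_c\{y-f(\eta)\}\big].$$

Since $\{f_a(\eta)-\mu_{ca}\}^2\le2\delta\{f_a(\eta)+\mu_{ca}\}$, (S19) and (S20) give $E(\|g\|^21_S)\le C\delta J=C\omega$.

To bound $e$, fix $v$ with $\sum_av_a^2D_a=1$. Then $|v_a|\le\sqrt{2J}$, so each squared inner product below is at most $8J^3$. Cauchy–Schwarz gives $\langle v,(I-O_c)y\rangle^2\le Z\sum_av_a^2y_a$. By (S18),

$$E\{\langle v,(I-O_c)y\rangle^21_{\mathcal E_c}\}\le CLw_c\sum_av_a^2\bar y_{ca}+8J^3\zeta\pi_c.$$

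For the other term, let $y'$ be an independent copy of $y$ given $\eta$. Let $W_j$ be the contribution of variable $j$ to $\langle v,O_c(y-y')\rangle$. Given $\eta$, the $W_j$ are independent and symmetric. Hoeffding's inequality, applied to their signs, shows that with probability at least $1-\zeta$,

$$\Big(\sum_jW_j\Big)^2\le CL\sum_jW_j^2\le CL\sum_{a\notin R_c}v_a^2(y_a+y'_a).$$

The event $\mathcal E_c$ does not involve $y'$. Jensen's inequality over $y'$ and (S19) therefore give

$$E\big[\langle v,O_c\{y-f(\eta)\}\rangle^21_{\mathcal E_c}\big]\le CLw_c\sum_av_a^2(\bar y_{ca}+\theta)+8J^3\zeta\pi_c.$$

Sum the two bounds over $c$ and apply (S20). ∎

**Lemma 8.** *Let $z_1,\ldots,z_m\in\mathbb R^J$ be independent copies of $z$, with $\|z\|^2\le R$ and $M=Ezz^\top$. Suppose $\lambda\ge CLR/m$ for a sufficiently large $C$. Let $V$ contain the eigenvectors of $\widehat M=m^{-1}\sum z_iz_i^\top$ with eigenvalue above $2\lambda$. With probability at least $1-\zeta$, the number of columns of $V$ is at most the number of eigenvalues of $M$ above $\lambda$, and $v^\top Mv\le5\lambda$ for every unit $v\perp V$.*

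*Proof.* Put $Z_i=(M+\lambda I)^{-1/2}z_iz_i^\top(M+\lambda I)^{-1/2}$. Then $\|Z_i\|\le R/\lambda$ and $EZ_i^2\preceq(R/\lambda)I$. By matrix Bernstein, with probability at least $1-\zeta$,

$$-\tfrac12(M+\lambda I)\preceq\widehat M-M\preceq\tfrac12(M+\lambda I).$$

Thus $\widehat M\preceq\frac32M+\frac12\lambda I$ and $M\preceq2\widehat M+\lambda I$. These inequalities give the two claims. ∎

**Lemma 9.** *A vector $\vartheta$ satisfying (4) can be found in $O\{J^3\log(1+J)\}$ iterations, each of polynomial cost.*

*Proof.* The case $\widehat k=0$ is immediate. Otherwise, put $U=D^{1/2}V$ and consider

$$F(\vartheta)=\log\det(U^\top D'^{-1}U)$$

on the simplex $\{\vartheta\ge0:\sum_a\vartheta_a=\Phi\}$. Differentiation gives $\partial_aF=-\Pi_{aa}/D'_a$. Every second partial derivative is at most $3/\theta^2$ in absolute value. Also,

$$-\sum_a\vartheta_a\partial_aF\le\operatorname{tr}\Pi=\widehat k.$$

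Suppose (4) fails at coordinate $a$. Along the segment from $\vartheta$ to the $a$th vertex of the simplex, the initial derivative of $F$ is less than $-2\widehat k+\widehat k\le-1$. The second derivative is at most $12\Phi^2/\theta^2=12J^2$. Moving a fraction $1/(12J^2)$ of the way therefore lowers $F$ by at least $1/(24J^2)$.

Since $D\le D'\le(1+J)D$, the range of $F$ has length at most $J\log(1+J)$. The iteration must stop within the stated number of steps. ∎

**Lemma 10.** *Let $\mu$ and $\mu'$ be profiles. Suppose $0<D_a\le4\mu_a+\varepsilon_a$ for all $a$, where $\varepsilon\ge0$ and $\sum_a\varepsilon_a\le7\Phi$. If $\chi^2=\sum_a(\mu'_a-\mu_a)^2/D_a$, then*

$$H(\mu',\mu)\le8\chi^2+(14\Phi\chi^2)^{1/2}.$$

*Proof.* If $\varepsilon_a\le4\mu_a$, then $D_a\le8\mu_a$. For these coordinates, use $(\sqrt{\mu'_a}-\sqrt{\mu_a})^2\le(\mu'_a-\mu_a)^2/\mu_a$.

On the remaining coordinates, $D_a\le2\varepsilon_a$, so their values of $D_a$ sum to at most $14\Phi$. There, use $(\sqrt{\mu'_a}-\sqrt{\mu_a})^2\le|\mu'_a-\mu_a|$ and Cauchy–Schwarz. ∎

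**Lemma 11.** *Let $f$, $g$ and $q$ be profiles with $\min_aq_a\ge1/\{2(n+d)\}$. Then*

$$\mathrm{KL}(f,q)^{1/2}\le\mathrm{KL}(g,q)^{1/2}+C\{L\,H(f,g)\}^{1/2}.$$

*In particular, $\mathrm{KL}(f,q)\le CL\,H(f,q)$.*

*Proof.* Let $\phi(v)=(v^2\log v^2-v^2+1)^{1/2}$. Then $\mathrm{KL}(f,q)^{1/2}$ is the Euclidean norm of the vector with entries $\sqrt{q_a}\,\phi(\sqrt{f_a/q_a})$.

For $v\ne1$, we have $\phi'(v)=2v\log v/\phi(v)$. This is bounded near $0$ and near $1$, and it is $O(\sqrt{\log v})$ as $v\to\infty$. Hence $\phi$ is $C\sqrt L$-Lipschitz on $[0,\sqrt{2(n+d)}]$. The triangle inequality gives the first claim. Taking $g=q$ gives the second. ∎
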